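# Exponential Lower Bounds on Double Oracle When the Payoffs Are Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The double oracle algorithm is fast in practice, although it is known to take exponentially many iterations on specially designed games. A natural explanation would be that hard instances need finely tuned payoffs and disappear under noise, as they do for the shadow-vertex simplex method. We show that this explanation fails for zero-sum extensive-form games. For every $k$ we give a game tree of constant depth and size $\mathrm{poly}(k)$ with the following property. If the winner at each leaf is decided by an independent fair coin, then with probability at least $1-2^{-k}$ the game has a pure equilibrium, yet double oracle needs at least $2^k$ iterations to find a $1/40$-equilibrium. The bound holds for every tiebreaking rule. It survives inverse-polynomial errors in the meta-solver and the oracle, as well as a constant rate of exploration. It extends to other payoff distributions, and it implies that the smoothed complexity of double oracle is exponential.

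## 1 Introduction

The *double oracle algorithm* [McMahan et al., 2003] solves a zero-sum game by growing a population of policies for each player. Each iteration finds an equilibrium of the *meta-game* between the two populations and adds a best response to it for each player. The algorithm is the basis of policy-space response oracles (PSRO) [Lanctot et al., 2017], and it often finds strong policies after seeing a tiny part of the policy space.

Zhang and Sandholm [2024] showed that no worst-case guarantee accounts for this. They gave several families of games on which double oracle takes exponentially many iterations. Their zero-sum game trees, however, are fragile: the slow run depends on ties being broken adversarially. Li and Huang [2026] showed that mixing a little uniform weight into the meta-equilibrium solves that family in linearly many iterations.

There is a well-known precedent for such a gap between theory and practice. The simplex method is exponential in the worst case [Klee and Minty, 1972], but with the shadow-vertex rule it is polynomial on random inputs [Borgwardt, 1982] and on randomly perturbed inputs [Spielman and Teng, 2004]. One might hope for a similar theorem here: on every game tree, double oracle is fast for most payoffs.

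We prove the opposite. There are trees on which double oracle is exponentially slow for *almost all* payoffs (Theorem 3.1). The tree is fixed first, all of its chance moves are uniform, and the leaf payoffs are then drawn independently from one distribution. The algorithm may start from the uniform policy, as PSRO does, and may break ties with full knowledge of the game. An exponential smoothed lower bound follows (Theorem 3.3). To our knowledge, these are the first exponential average-case and smoothed lower bounds for double oracle. Table 1 summarizes them.

## 2 Preliminaries

A *game tree* is a finite two-player extensive form with perfect recall. It specifies the moves, information sets and chance probabilities, but no payoffs. Its *size* is its number of nodes, and $Z$ is its set of leaves. A payoff function $R:Z\to\mathbb R$ turns it into a zero-sum game in which P1 receives $R$ and P2 receives $-R$.

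A *pure policy* picks an action at each information set of a player, and a *mixed policy* is a distribution over pure policies. We write $V(\mu_1,\mu_2)$ for the expected payoff of P1. A *$\delta$-best response* is a policy whose payoff is within $\delta$ of the best possible. A profile is an *$\varepsilon$-equilibrium* if each of its policies is an $\varepsilon$-best response to the other. An exact equilibrium can be computed in polynomial time [Koller et al., 1994].

Let $X,X'$ be independent draws from a distribution $D$. The *spread* of $D$ is $\kappa(D)=\frac12\mathbb E|X-X'|$, so that
$$\mathbb E\max(X,X')=\mathbb EX+\kappa(D),\qquad \mathbb E\min(X,X')=\mathbb EX-\kappa(D).\tag{1}$$
A fair $\pm1$ coin has spread $1/2$.

We use Hoeffding's inequality [Hoeffding, 1963]: the average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $u$ with probability at most $2e^{-mu^2/2}$.

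### 2.1 The Double Oracle Algorithm

We analyze a permissive version of the algorithm, so that one proof covers several variants.

> **Algorithm 1: double oracle with tolerance $\delta$.**
>
> Start with the populations $\tilde\Pi_i^0=(\pi_i^0)$ for $i=1,2$. For $t=1,2,\dots$:
>
> 1. Choose any $\delta$-equilibrium $(\mu_1,\mu_2)$ of the meta-game $(\tilde\Pi_1^{t-1},\tilde\Pi_2^{t-1})$.
> 2. Choose any exploration rate $\rho\in[0,1/4]$, and set $\bar\mu_i^t=(1-\rho)\mu_i+\rho\,\mathrm{Unif}(\tilde\Pi_i^{t-1})$ for both players.
> 3. For each $i$, choose any pure $\delta$-best response $\pi_i^t$ to $\bar\mu^t_{-i}$. Append it to $\tilde\Pi_i^{t-1}$ to obtain $\tilde\Pi_i^t$.

A *$\delta$-run* is any sequence of such choices. The choices may depend on the entire game. Ordinary double oracle, with any tiebreaking, produces a $\delta$-run for every $\delta\ge0$. We omit the stopping test, because we will show that the populations support no approximate equilibrium at all.

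We consider two *standard initializations*. In one, both players start with the policy that randomizes uniformly at every information set. In the other, both start with the pure policy that always takes the first listed action.

## 3 Main Results

| | payoffs | Nash support | initialization | meta-Nash | best responses | size | $\varepsilon^*$ |
|---|---|---|---|---|---|---|---|
| Zhang and Sandholm [2024] | designed | 2 | adversarial | adversarial | adversarial | $O(k)$ | $\Theta(1/k)$ |
| Theorem 3.1 | i.i.d., spread $\kappa$ | 1 | standard | any | any | $\mathrm{poly}(k)$ | $\kappa/20$ |
| Theorem 3.3 | Gaussian or smoothed | 1 | standard | any | any | $\mathrm{poly}(k)$ | $1/40$ |

*Table 1: Lower bounds on zero-sum game trees. In each row, finding an $\varepsilon$-equilibrium with $\varepsilon<\varepsilon^*$ takes $2^{\Omega(k)}$ iterations. The last two rows hold with high probability, and "any" includes choices with inverse-polynomial error.*

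**Theorem 3.1.** *For every $k\ge2$ there are a game tree $T_k$ and a tolerance $\delta_k\ge1/\mathrm{poly}(k)$ with the following properties. The tree has size $\mathrm{poly}(k)$, depth at most $10$, and uniform chance moves. Let $D$ be any distribution on $[-1,1]$ with spread $\kappa\ge1/k$, and draw the leaf payoffs independently from $D$. Then, with probability at least $1-2^{-k}$, the game has a pure Nash equilibrium, and every $\delta_k$-run from a standard initialization satisfies the following.*

1. *For every $t<2^k$, no profile supported on $(\tilde\Pi_1^t,\tilde\Pi_2^t)$ is a $\kappa/20$-equilibrium.*
2. *For every $1\le t<2^k$, each player $i$ gains more than $\kappa/20$ by switching from $\bar\mu_i^t$ to $\pi_i^t$ against $\bar\mu^t_{-i}$.*

The starting point is (1). When payoffs are random, the right to choose between two leaves is worth $\kappa$. A tree can therefore reward a player by giving it the last move. Two obstacles stand in the way of using this observation.

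- *Precision.* Averaging polynomially many such choices fixes a reward only up to inverse-polynomial error. We need an exponentially long run in which every step is decided by an inverse-polynomial margin.
- *Unreached decisions.* A best response chooses well only at nodes that its opponent reaches. Against the rest of the population it may waste its last moves, or use them against itself.

We overcome the first obstacle with a counter stored modulo many small primes. We overcome the second by rewarding a player for *guessing the opponent's move exactly*. A policy that guesses everything correctly against one opponent has then already met every reward that it can win against any opponent.

**A guessing game.** We first define a tree $G_k$ in which each leaf has either one *winner* or none. Let $\mathcal Q$ consist of the $4k^2$ smallest odd primes, and put
$$n_0=k\sum_{q\in\mathcal Q}(2q+2),\qquad M=16n_0 .$$
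Let $\mathcal P$ consist of the $M$ smallest primes larger than $M$. The $i$th prime is $O(i\log i)$, so all these numbers are polynomial in $k$.

A *question* is a tuple $e=(p,q,j,\tau)$ with
$$p\in\mathcal P,\qquad q\in\mathcal Q,\qquad j\in\{0,\dots,k-1\},\qquad \tau\in\{\mathsf{step},\mathsf{carry}\}\cup\mathbb Z_{2q}.$$
There are $n_0$ questions for each $p$, and $n=Mn_0$ in total. A *state* for $e$ is a triple $(a,b,c)\in\mathbb Z_p\times\mathbb Z_{2q}\times\{0,1\}$, where we require $c=1$ if $j=0$. The *answer* of this state is
$$h_e(a,b,c)=\begin{cases}(a+1,\ b+c)&\text{if }\tau=\mathsf{step},\\ (a+1,\ c\cdot(b\bmod 2))&\text{if }\tau=\mathsf{carry},\\ \mathbf 1\big[b\in\{\tau+1,\tau+2\}\big]&\text{if }\tau\in\mathbb Z_{2q}.\end{cases}$$

In a *test*, one player is the *guesser* and the other is the *responder*. If the guesser has question $e=(p,q,j,\tau)$ and state $(a,b,c)$, there are three tests.

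| test | weight | responder's question | guess |
|---|---|---|---|
| step | 8 | $(p,q,j,\mathsf{step})$ | $(a,b)$ |
| carry | 8 | $(p,q,j-1,\mathsf{carry})$ | $(a,c)$ |
| order | 1 | $e$ | $0$ if $\tau\in\mathbb Z_{2q}$ and $b=\tau$; otherwise no guess |

When $j=0$, the carry test is replaced by a second copy of the step test. We call the two tests of weight 8 *heavy*. The two heavy guesses together determine the guesser's state.

The game $G_k$ proceeds as follows.

1. Each player privately chooses to *play* or to *leave*. If both leave, there is no winner. If exactly one leaves, chance draws one of eight equally likely outcomes. In one of them the player who left wins, and in the others there is no winner.
2. If both play, chance picks the guesser, the guesser's question, and one of 17 slots, all uniformly. The slots are assigned to the three tests according to their weights.
3. Each player is told only its own question $e$, and not its role. It privately picks an answer in the range of $h_e$.
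4. The guesser is told that it is the guesser, and nothing else. It picks a state whose answer is the one it gave. It wins if its guess equals the responder's answer. Otherwise there is no winner.

Up to choices at information sets that the policy itself avoids, a pure policy in $G_k$ is either $\mathsf{leave}$ or an assignment $x$ of a state $x(e)$ to every question. We call these objects *plans*, and the latter kind *playing plans*.

Let $P(x,y)$ be the probability that a player following $x$ wins against $y$. It does not depend on which player follows $x$. For playing plans,
$$P(x,y)=\gamma\,S(x,y),\qquad \gamma:=\frac1{34n},$$
where $S(x,y)$ is the total weight, over all questions, of the tests in which $x$ guesses $y$'s answer correctly. Note that $\gamma<1/80$.

**The counter.** For $t\ge0$, define
$$b_j(t)=\Big\lfloor \frac{t-j}{2^j}\Big\rfloor,\qquad c_j(t)=b_j(t+1)-b_j(t)=\mathbf 1\big[\,2^j\mid t+1-j\,\big].$$
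This is a binary counter whose carries move up one level per time step. Let $w_t$ be the playing plan
$$w_t(p,q,j,\tau)=\big(t\bmod p,\ \ b_j(t)\bmod 2q,\ \ c_j(t)\big).$$

We can now fix the layout of the moves. *Play* is listed before *leave*. An answer is given in at most two moves. The player first chooses between the answer of $w_0$, listed first, and "another answer". In the second case it then picks one of the other answers. Thus each answer corresponds to exactly one sequence of moves.

Every $\mathsf{step}$ or $\mathsf{carry}$ question has at least six answers, so both standard initial policies have the following property.

> **(I)** The policy plays with probability $\phi\in\{1/2,1\}$. Given that it plays, it answers each question as $w_0$ does with probability at least $1/2$. At a $\mathsf{step}$ or $\mathsf{carry}$ question, every other answer has probability at most $1/8$.

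For plans $x,y$, put $U(x,y)=P(x,y)-P(y,x)$. The initial policy ignores the payoffs, so its wins will turn out to be worthless. We represent it by a separate symbol $v_0$, write $P(x,v_0)$ for the probability that $x$ wins against it, and set
$$U(x,v_0)=-U(v_0,x)=P(x,v_0),\qquad U(v_0,v_0)=0.$$
Put $v_t=w_t$ for $t\ge1$, and extend $U$ bilinearly to mixtures. For every $t$,
$$1/16\le U(\mathsf{leave},v_t)\le1/8.\tag{2}$$

**Lemma 3.2.**

*(a) Let $t\ge0$, and let one player follow $w_{t+1}$. Every leaf at which that player wins is at least as likely against $w_t$ as against any other policy.*

*(b) If $0\le t<s<2^k$, then $U(v_s,v_t)\ge\gamma$.*

*(c) Let $0\le t<2^k-1$, let $\rho\in[0,1/4]$, and let $\nu=(1-\rho)v_t+\rho\,\mathrm{Unif}(v_0,\dots,v_t)$. Every plan $x\ne w_{t+1}$ satisfies $U(x,\nu)\le U(w_{t+1},\nu)-\gamma$.*

*Proof.* **(a)** We first check that every guess made by $w_{t+1}$ is correct against $w_t$.

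- In a step test, $w_t$ answers $(t+1,\ b_j(t)+c_j(t))=(t+1,\ b_j(t+1))$, which is the guess.
- In a carry test, the first coordinate of the answer is $t+1$. The second is $1$ exactly when $2^{j-1}\mid t+2-j$ and $b_{j-1}(t)$ is odd. Under this divisibility condition, $b_{j-1}(t)=(t+2-j)/2^{j-1}-1$. So the second coordinate is $1$ exactly when $2^j\mid t+2-j$, that is, when $c_j(t+1)=1$.
- In an order test, a guess is made only if $\tau\equiv b_j(t+1)$. Then $b_j(t)$ is congruent to $\tau$ or $\tau-1$ modulo $2q$. Since $2q\ge6$, the answer is $0$.

A player who plays can win only as the guesser. Such a leaf is determined by the chance draw, the guesser's state, and the responder's answer, which must equal the guess. Against $w_t$, this leaf is reached whenever that chance draw occurs. No opponent can make it more likely.

**(b)** Let $\Delta=s-t$ and $d_j=b_j(s)-b_j(t)$. Then $d_j$ is $\lfloor\Delta/2^j\rfloor$ or $\lceil\Delta/2^j\rceil$, and $0\le d_j<2^k$. We count correct guesses when $w_s$ faces $w_t$. Each of these plans makes exactly one order guess for each triple $(p,q,j)$.

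At the level $j=\lfloor\log_2\Delta\rfloor$ we have $d_j\in\{1,2\}$, so every order guess of $w_t$ at that level is wrong. Thus $w_t$ makes at least $4k^2M$ wrong order guesses.

The order guess of $w_s$ for $(p,q,j)$ is wrong only if $-d_j$ is congruent to $1$ or $2$ modulo $2q$. In that case $q$ divides $(d_j+1)(d_j+2)$. This positive integer is at most $9^k$, so it has at most $2k$ odd prime divisors. Summing over $j$ and $p$, the plan $w_s$ makes at most $2k^2M$ wrong order guesses.

A heavy guess of $w_t$ has first coordinate $t$, and the answer of $w_s$ has first coordinate $s+1$. The guess can therefore be correct only if $p\mid\Delta+1$. At most $k$ primes divide $\Delta+1$, and the heavy tests for one prime have total weight $16n_0=M$. Hence
$$S(w_s,w_t)-S(w_t,w_s)\ge 4k^2M-2k^2M-kM\ge M\ge4 .$$
For $t\ge1$ this proves (b). For $t=0$, property (I) gives $U(v_s,v_0)\ge\frac14\gamma S(w_s,w_0)\ge\gamma$.

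**(c)** Suppose first that $x$ is a playing plan. Each test involves the state of $x$ at only one question. So $U(x,\nu)/\gamma$ is a sum of one term per question $e$, and that term depends on $x$ only through $x(e)$. It suffices to show that replacing $w_{t+1}(e)$ by any other state lowers this term by at least $1$.

Let $t\ge1$. The term has three kinds of contributions.

- *Heavy tests as guesser.* At least one heavy guess changes. By the proof of (a), the original guess is correct with probability at least $3/4$ against $\nu$. A changed guess is thus correct with probability at most $1/4$. The term loses at least $8\cdot\frac12=4$.
- *Order tests.* The question $e$ occurs in one order test as the guesser's question and in one as the responder's. The term gains at most $2$ from these.
- *Heavy tests as responder.* The term gains at most what $w_{t+1}$ concedes. The heavy tests addressed to $e$ have total weight at most $M$. The component $v_0$ earns nothing, and $w_s$ can guess correctly only if $s\equiv t+2\pmod p$. This excludes $s=t$, and it holds for at most $(t+1)/p$ values $s\in\{1,\dots,t\}$. Their total mass under $\nu$ is at most $1/p<1/M$. The term gains at most $1$.

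The net loss is at least $1$. For $t=0$, only the tests as guesser count, and (I) gives a loss of at least $\phi\big(8(\frac12-\frac18)-1\big)\ge1$.

Now let $x=\mathsf{leave}$. When $w_{t+1}$ faces $w_t$, all guesses of $w_{t+1}$ are correct. No heavy guess of $w_t$ is correct, because $p\nmid2$. Both plans make the same number of order guesses, so $U(w_{t+1},w_t)\ge16n\gamma=8/17$.

For $t\ge1$, this and (b) give $U(w_{t+1},\nu)\ge6/17$, whereas $U(\mathsf{leave},\nu)\le1/8$. For $t=0$, property (I) gives $U(w_1,v_0)\ge4\phi/17$, whereas $U(\mathsf{leave},v_0)=\phi/8$. In both cases the difference exceeds $1/20>\gamma$. ∎

We now replace wins by last moves, and show that double oracle follows the counter.

*Proof of Theorem 3.1.* Let $Z_0$ be the set of leaves of $G_k$, and put
$$m=\Big\lceil 128k^2\gamma^{-2}\big(k+\ln(6|Z_0|)\big)\Big\rceil,\qquad \delta_k=\frac{\gamma^2}{576k^2}.$$
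To obtain $T_k$, replace each $z\in Z_0$ by a uniform chance node with $m$ children. If $z$ has no winner, these children are leaves. If $z$ has a winner, each child is a *prize node*: a singleton information set at which the winner chooses between two leaves. The tree has perfect recall, polynomial size, and depth at most 10.

Subtract the mean of $D$ from every payoff and divide by $\kappa$. We use these units for the rest of the proof. All payoffs now lie in an interval of length $B=2/\kappa\ge1$. The target accuracy becomes $1/20$, and the tolerance becomes
$$\delta=\frac{\delta_k}{\kappa}\le\frac{\gamma^2}{288B}.$$

*Step 1: a good event.* We require the following averages over the $m$ children of each $z\in Z_0$ to be within $\gamma/8$ of their expectations.

- If $z$ has no winner: the average payoff, whose expectation is $0$.
- If $z$ has a winner: the average payoff of the first leaves and that of the second leaves, each with expectation $0$.
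- If $z$ has a winner: the average payoff of the leaves that the winner prefers. By (1), its expectation is $+1$ if P1 is the winner and $-1$ if P2 is.

In the original units the allowed deviation is $\kappa\gamma/8\ge\gamma/(8k)$. By Hoeffding's inequality, the probability that some requirement fails is at most
$$6|Z_0|\exp\Big(-\frac{m\gamma^2}{128k^2}\Big)\le e^{-k}.$$
Assume from now on that none fails. The rest of the argument is deterministic.

*Step 2: payoffs in terms of plans.* A pure policy $\pi$ in $T_k$ consists of a plan and choices at prize nodes. At each of its prize nodes, its *regret* is its payoff at the better leaf minus its payoff at the chosen leaf. Let $L(\pi,y)\ge0$ be its expected regret against an opponent who behaves in $G_k$ according to $y$. For the initial policies we use the symbol $v_0$ in place of a plan, and we set $L(\pi_i^0,\cdot)=0$.

Let each of $\pi_1,\pi_2$ be pure or initial, with plans $x,y$. Then
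$$\big|V(\pi_1,\pi_2)-U(x,y)+L(\pi_1,y)-L(\pi_2,x)\big|\le\gamma/8.\tag{3}$$
To see this, condition on the node $z\in Z_0$ that is reached. Up to an error of $\gamma/8$, a winner following a pure policy receives $1$ minus its average regret at $z$. Up to the same error, the payoff is $0$ if there is no winner or if the winner follows the initial policy.

Let $\ell_i$ be the policy of player $i$ that leaves and always chooses the better leaf. By (3), the profile $(\ell_1,\ell_2)$ has value within $\gamma/8$ of $0$. A player who deviates to a playing plan receives at most $-1/8+\gamma/8$, and a deviation that still leaves changes nothing. So $(\ell_1,\ell_2)$ is a pure equilibrium.

*Step 3: the run.* Fix a run. We prove by induction on $t<2^k$ that

> $(\ast_t)$ for $1\le s\le t$ and $i=1,2$, the policy $\pi_i^s$ has plan $w_s$, and $L(\pi_i^s,y)\le\gamma/8$ for every $y$.

The statement $(\ast_0)$ is empty. Assume $(\ast_t)$ with $t+1<2^k$. By (3),
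$$\big|V(\pi_1^r,\pi_2^s)-U(v_r,v_s)\big|\le\gamma/4\qquad(0\le r,s\le t).\tag{4}$$

Let $(\mu_1,\mu_2)$ be the meta-equilibrium chosen at iteration $t+1$, and let $\theta_i$ be the mass that $\mu_i$ places on $\pi_i^0,\dots,\pi_i^{t-1}$. Put $v=V(\pi_1^t,\pi_2^t)$. Since $U(v_t,v_t)=0$, Lemma 3.2(b) and (4) give
$$V(\pi_1^t,\mu_2)\ge v+\theta_2\gamma/2,\qquad V(\mu_1,\pi_2^t)\le v-\theta_1\gamma/2 .$$
A $\delta$-equilibrium of the meta-game satisfies $V(\pi_1^t,\mu_2)-V(\mu_1,\pi_2^t)\le2\delta$. Therefore
$$\theta_1+\theta_2\le\frac{4\delta}{\gamma}\le\frac{\gamma}{72B}.\tag{5}$$

Let $\rho$ be the exploration rate of this iteration. Put $\nu_i=(1-\rho)\pi_i^t+\rho\,\mathrm{Unif}(\tilde\Pi_i^t)$, and let $\nu$ be the corresponding mixture in Lemma 3.2(c). The total variation distance between $\bar\mu_i^{t+1}$ and $\nu_i$ is at most $\theta_i$.

We treat P1; the argument for P2 is symmetric. By (5), the new policy $\pi=\pi_1^{t+1}$ is a best response to $\nu_2$ up to an error of
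$$\delta+2B\theta_2\le\frac{\gamma}{288}+\frac{\gamma}{36}=\frac\gamma{32}.\tag{6}$$
Let $\pi^*$ follow $w_{t+1}$ and always choose the better leaf. If $\pi$ had a plan other than $w_{t+1}$, then (3), $(\ast_t)$ and Lemma 3.2(c) would give
$$V(\pi,\nu_2)\le U(w_{t+1},\nu)-\gamma+\gamma/4,\qquad V(\pi^*,\nu_2)\ge U(w_{t+1},\nu)-\gamma/8 .$$
This contradicts (6), so $\pi$ has plan $w_{t+1}$.

The payoffs of $\pi$ and $\pi^*$ thus differ only through their choices at prize nodes, and
$$L(\pi,\nu)=V(\pi^*,\nu_2)-V(\pi,\nu_2)\le\gamma/32 .$$
We also have $L(\pi,\nu)\ge\frac14L(\pi,w_t)$. For $t\ge1$ this holds because $\nu$ gives $w_t$ mass at least $3/4$, and for $t=0$ it follows from (I). Regrets are nonnegative, so Lemma 3.2(a) gives, for every $y$,
$$L(\pi,y)\le L(\pi,w_t)\le\gamma/8 .$$
This proves $(\ast_{t+1})$. In particular, the errors do not accumulate from one iteration to the next.

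*Step 4: the gap.* Let $t<2^k$, and let $(\mu_1,\mu_2)$ be any profile supported on $(\tilde\Pi_1^t,\tilde\Pi_2^t)$. By $(\ast_t)$, (2) and (3),
$$V(\ell_1,\mu_2)\ge\frac1{16}-\frac\gamma8,\qquad V(\mu_1,\ell_2)\le-\frac1{16}+\frac\gamma8 .\tag{7}$$
So some player gains at least $1/16-\gamma/8>1/20$ by deviating. This is claim 1.

For claim 2, consider iteration $t+1<2^k$. We have $U(\nu,\nu)=0$, so (4) and (5) give $|V(\bar\mu_1^{t+1},\bar\mu_2^{t+1})|\le\gamma/4+\gamma/72$. By (7), each $\delta$-best response earns its player at least $1/16-\gamma/8-\delta$. Its gain is therefore at least $1/16-\gamma>1/20$. ∎

Our second result concerns Gaussian noise. In smoothed analysis, an adversary chooses the payoffs and noise is then added to each of them.

**Theorem 3.3.** *Let $k$ be sufficiently large, and let $(g_z)_{z\in Z}$ be independent standard Gaussians indexed by the leaves of $T_k$. The conclusions of Theorem 3.1 hold, with $1/40$ in place of $\kappa/20$ and with probability at least $1-2^{1-k}$, in each of the following cases.*

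1. *The payoffs are $R(z)=g_z$.*
2. *The payoffs are $R(z)=R_0(z)+\sigma g_z$, where $\sigma\in[0,1]$ is arbitrary and $R_0:Z\to\{\pm1\}$ is a suitable fixed function, depending on $k$ and $\sigma$.*

*Proof.* In case 2, first draw the values $R_0(z)$ as independent fair coins. In both cases, condition on the event that $|g_z|\le k/2-1$ for all $z$. This event fails with probability at most $2|Z|e^{-(k/2-1)^2/2}$, which is below $2^{-k}$ for large $k$. After conditioning, the payoffs are still independent and identically distributed, and they lie in $[-k/2,k/2]$.

Their spread is at least $1/2$. In case 1 this holds for large $k$, because the spread tends to $1/\sqrt\pi$. In case 2 it follows from Jensen's inequality, since adding independent noise of mean zero cannot decrease $\mathbb E|X-X'|$.

Divide the payoffs by $k/2$ and apply Theorem 3.1. In the original units, the accuracy is at least $1/40$ and the tolerance is at least $\delta_k$. Finally, in case 2, averaging shows that some fixed $R_0$ has failure probability at most $2^{1-k}$ over the noise. ∎

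Thus no polynomial in the size of the tree, $1/\sigma$ and $1/\varepsilon$ bounds the expected number of iterations of double oracle.

## 4 Discussion and Related Work

### 4.1 Variants of Double Oracle

Theorem 3.1 applies to several proposed repairs of the algorithm.

- **$\alpha$-double oracle.** Zhang and Sandholm [2024] suggest adding a best response only if it gains at least $\alpha$, and ask whether this gives a polynomial bound on zero-sum trees. By claim 2, for $\alpha\le\kappa/20$ the rule rejects nothing during the first $2^k-1$ iterations. This variant is therefore exponential even on random payoffs.
- **Interior meta-solvers.** Li and Huang [2026] study two. The first mixes the meta-equilibrium with the uniform distribution, and is covered for every mixing weight up to $1/4$. The second is an anchored quantal-response equilibrium. It is covered whenever its temperature is low enough to make it a $\delta_k$-equilibrium of the meta-game.
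- **Noisy computations.** An exact equilibrium or best response for expected payoffs that are each off by at most $\delta_k/2$ is a $\delta_k$-solution for the true payoffs. Errors of this size do not help, even if they change at every iteration. Larger perturbations of the oracle, such as those of Dziwoki and Horčík [2026], are outside the theorem.

The theorem says nothing about fictitious play. It also does not apply to sequence-form or extensive-form double oracle [Bošanský et al., 2014; McAleer et al., 2021]. Those methods recombine actions across information sets and need only polynomially many iterations. Our result shows that, on some trees, their advantage over the plain algorithm is exponential for almost all payoffs.

### 4.2 Random Payoffs and Smoothed Analysis

Independent payoffs at the leaves of a fixed tree are a classical model for the analysis of game search [Pearl, 1980]. The closest lower bound in spirit is that of Christ and Yannakakis [2023], who show that policy iteration can remain superpolynomial when the numbers in a Markov decision process are perturbed. As in their work, the combinatorial structure here is chosen adversarially. We do not claim that double oracle is slow on typical *trees*.

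### 4.3 Sources of the Construction

Lemma 3.2(b) and (c) reproduce two features of the bigger-number game of Zhang and Sandholm [2024]: later policies beat earlier ones, and the best response to a policy is its successor. They represent that game by a finite automaton, whose unrolled tree is exponentially large.

Hansen et al. [2008] already obtained long chains of policies in small trees, each beating its predecessors, by using randomized protocols for comparing numbers. Comparing numbers through fingerprints of their prefixes goes back to Nisan [1993], and fingerprints modulo primes are standard [Karp and Rabin, 1987].

Our construction adds two things to these ideas. Best responses are forced to follow the chain with an inverse-polynomial margin. The guessing structure then makes the chain survive when rewards are replaced by choices between random leaves.

## 5 Conclusions and Future Research

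On suitable game trees, double oracle takes exponentially many iterations for all but an exponentially small fraction of win–lose payoffs. An explanation of its practical speed therefore cannot rest only on payoffs being generic or independently perturbed. Several questions remain.

- Our bound is $2^{N^{\Omega(1)}}$ for trees of size $N$, and we did not optimize the exponent, which is small. Can random payoffs force $2^{\Omega(N)}$ iterations?
- Which trees are easy under random payoffs? Perfect-information trees and one-shot Bayesian games are natural first cases.
- Does the bound hold when the two initial policies are independent random *pure* policies? Our proof uses that both players start at the same position of the counter.
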